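# Low-Rank Approximations with Sparse Factors: Matching the Best Stable Factorization to Additive Error with $k^{1/2+o(1)}$ Times Its Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a polynomial-time algorithm can match the best approximation $XDY^T$ of an arbitrary matrix $A$, where $D$ is diagonal of order $k$ and $X$ and $Y$ together have $S$ nonzeros. We compare with stable factorizations, which include those with well-conditioned factors, and we allow an additive term $\epsilon\|A\|_F^2$ in the squared error. For fixed $\epsilon$ and a fixed stability constant, we give a deflation algorithm that uses $k^{1/2+o(1)}S$ nonzeros and $k^{2+o(1)}$ terms. If each entry of the competitor involves a bounded number of its terms, then $O(\sqrt k\,S)$ nonzeros and $O(k)$ terms suffice. A variation with a middle factor of order $O(k)$ has rank at most $k$ without that extra condition. Under the planted clique conjecture, the exponent $1/2$ is optimal among bounds that are polynomial in the stability constant.

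## 1. Introduction

We are concerned with approximating a nonzero matrix $A\in\mathbb R^{m\times n}$ by

$$B=XDY^T=\sum_{l=1}^k d_lx_ly_l^T,\qquad \|x_l\|=\|y_l\|=1,\quad d_l\ge0. \tag{1.1}$$

We call $k$ the *width* of the factorization and $\operatorname{nnz}(X)+\operatorname{nnz}(Y)$ its *size*. If only the width is limited, the truncated singular value decomposition (SVD), written $\operatorname{best}_k(A)$, minimizes $\|A-B\|_F$. Its factors are usually dense.

Zhang, Zha and Simon [15] posed the problem with sparse factors. Their Algorithm SLRA repeatedly truncates the leading singular vectors of the residual and subtracts the resulting term. They bounded its error in terms of the SVD. They also pointed to a direct comparison with the optimal *sparse* factorization, which they left open.

We carry out such a comparison and determine the exponent of its cost in storage. Call (1.1) *$\kappa$-stable* if

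$$\|XDX^T\|_F\le\kappa\|A\|_F\quad\text{and}\quad\|YDY^T\|_F\le\kappa\|A\|_F. \tag{1.2}$$

The truncated SVD is $1$-stable, and further examples are given in section 2.

**Theorem 1.1.** *Fix $\kappa\ge1$ and $0<\epsilon<1$. There is a polynomial-time algorithm that, given $A$, $k$ and $S$, returns a factorization $\hat B$ of the form (1.1), of size $k^{1/2+o(1)}S$ and width $k^{2+o(1)}$, such that*

$$\|A-\hat B\|_F^2\le\|A-B\|_F^2+\epsilon\|A\|_F^2 \tag{1.3}$$

*for every $\kappa$-stable $B$ of width at most $k$ and size at most $S$. The bounds depend polynomially on $\kappa/\epsilon$.*

*Under the planted clique conjecture, for no $\delta>0$ can a polynomial-time algorithm guarantee (1.3) for all $\kappa$ with size $\operatorname{poly}(\kappa)\,k^{1/2-\delta}S$.*

Nothing is assumed about $A$, and the bounds on size and width do not involve $m$ or $n$. The lower bound puts no restriction on the width or conditioning of the output.

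Section 2 reviews earlier work and describes the algorithm, and section 3 analyzes it. Section 4 gives two ways of bringing the rank down to order $k$. Section 5 proves the lower bound, and section 6 lists what remains open.

## 2. Sparse low-rank approximation

Early constructions of sparse factors include the semidiscrete decomposition (SDD) of Kolda and O'Leary [6] and Stewart's selection of rows and columns with a dense middle factor [10]. Like SLRA, they come without a comparison to the best factorization of a given size.

The closest such comparison is due to Woodruff and Yasuda [14]. Against $k$ terms with $s$-sparse vectors, they compute in polynomial time a rank-$k$ matrix supported on $O(sk/\epsilon)$ heavy rows and columns. Its factors exceed the budget by a factor $O(k/\epsilon)$. They obtain relative error and need no stability assumption, so our result does not contain theirs. Their additive-error algorithm loses the same factor. We know of no earlier polynomial-time bound for arbitrary $A$ that loses a smaller power of $k$ in the total size of both factors.

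Bhaskara and Tai [1] treat dictionary learning, in which only one factor is sparse. With additive error and a bound on the coefficients, they replace $c$ nonzeros per data vector by $O(c^2)$. Their other factor is dense and has $O(kc^2)$ columns. Tillmann [12] proves worst-case hardness results for that problem.

**Stability.** Since

$$\|XDX^T\|_F^2=\sum_{l,l'}d_ld_{l'}(x_l^Tx_{l'})^2\ge\|D\|_F^2, \tag{2.1}$$

a $\kappa$-stable factorization satisfies $\|D\|_F\le\kappa\|A\|_F$. We call a factorization with the latter property *weakly $\kappa$-stable*.

Only competitors with $\|A-B\|_F\le\|A\|_F$ matter, and these have $\|B\|_F\le2\|A\|_F$. For them we have the following examples.

- If $X$ and $Y$ have full column rank and condition numbers at most $c$, their singular values lie in $[1/c,c]$. Hence $B$ is $2c^4$-stable.
- If $X=Y$, then $B$ is $2$-stable, however ill-conditioned $X$ is.
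- Any deflation with $d_l=x_l^TRy_l$, where $R$ is the current residual, has $\sum d_l^2\le\|A\|_F^2$ and is weakly $1$-stable. This covers SLRA, the greedy SDD, and deflation with exhaustive search.

**Candidate blocks.** Write $R[I,J]$ for the submatrix of $R$ with rows $I$ and columns $J$. The *cost* of the block $(I,J)$ is $|I|+|J|$, and its *gain* is $g=\|R[I,J]\|_2^2$. Subtracting its leading singular triplet lowers $\|R\|_F^2$ by $g$.

Given $\nu,\nu'\ge0$, let $H$ be the set of rows of $R$ with squared norm greater than $\nu$, and let $L$ be the remaining rows. Define $H'$ and $L'$ for the columns using $\nu'$. The *candidates* are the following blocks, taken over all $\nu,\nu'$ and all $t>0$.

- **(C1) Heavy block:** $(H,H')$.
- **(C2) Gram blocks:** $(I,H')$ with $I=\{a\in L:|G_{ai}|\ge t\}$, where $G=R[L,H']R[L,H']^T$ and $i\in L$. We also include the blocks obtained by exchanging the roles of rows and columns.
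- **(C3) Cross blocks:** $(I,J)$ with $I=\{a\in L:|R_{aj}|\ge t\}$ and $J=\{b\in L':|R_{ib}|\ge t\}$, where $i\in L$ and $j\in L'$.

There are $O((m+n)^5)$ distinct candidates, and they can be listed by sorting.

**Algorithm BD** (Block deflation). The input is $A$ and a charge $\beta\ge0$ per term.

1. [Initialize] Set $\hat B_0=0$ and $R_0=A$.
2. For $r=1,2,\dots$, while $R_{r-1}\ne0$:
   - 2.1 [Select] Among the candidates for $R_{r-1}$ with positive gain, minimize $(|I|+|J|+\beta)/g$.
   - 2.2 [Deflate] Let $\{x,d,y\}$ be the leading singular triplet of that block, padded with zeros. Set $B'=\hat B_{r-1}+dxy^T$.
   - 2.3 [Rescale] Set $\hat B_r=\alpha B'$, where $\alpha$ minimizes $\|A-\alpha B'\|_F$. Set $R_r=A-\hat B_r$.

Since $\|A-B'\|_F<\|A\|_F$, we have $\alpha>0$. Thus $\hat B_r$ has the form (1.1) with width $r$.

Several ingredients come from earlier work. Heavy blocks are used in [14], thresholded inner products with one data vector in [1], and the rescaling step in [9]. Greedy rules that weigh error against storage appear in [11, 13]. Neighborhoods in the graph of large entries are searched for sparse PCA in [4]. The main new estimate is the one for cross blocks, which makes both vectors sparse at once.

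**Example.** Let $A$ be block diagonal with $k$ all-ones blocks of order $s$, where $k$ is a power of two. A Hadamard matrix gives a valid basis of leading singular vectors whose $ks$ entries all have the same magnitude. Sorting such a vector reveals nothing. A cross block through a nonzero entry, with $t=1$ and $\nu=\nu'=s$, is exactly one diagonal block.

## 3. Error analysis

We write $\langle M,B\rangle=\operatorname{tr}(M^TB)$. In sections 3 and 4, $C$ denotes an absolute constant that may change from line to line. For $z\ge64$, put

$$\psi(z)=16h\,4^h,\qquad h=\big\lceil\sqrt{\log_2z}\,\big\rceil.$$

This function is nondecreasing and is at most $\exp(C\sqrt{\log z})$.

We begin with a single sparse term, hidden in a matrix that has no heavy row or column.

**Theorem 3.1.** *Suppose that every row and column of $M$ has squared norm at most $\nu$. Let $x,y$ be unit vectors with at most $s$ nonzeros each, and let $x^TMy\ge\tau>0$. Then there are $i$, $j$ and $t>0$ such that*

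$$I=\{a:|M_{aj}|\ge t\},\qquad J=\{b:|M_{ib}|\ge t\},\qquad g=\|M[I,J]\|_2^2$$

*satisfy, with $\psi=\psi(64\nu s/\tau^2)$,*

$$\frac{|I|+|J|}{g}\le\frac{2\psi^2\nu s^2}{\tau^4},\qquad \frac1g\le\frac{64\psi^2\nu^2s^2}{\tau^6}.$$

*Proof.* The rows in the support of $x$ have total squared norm at most $s\nu$. Hence $z=64\nu s/\tau^2\ge64$. With $h$ as above, define the thresholds

$$t_l=\frac{\tau}{8s}\,z^{l/h},\qquad 0\le l\le h,$$

so that $t_h=8\nu/\tau$ and $t_{l+1}\le2^ht_l$.

Give the position $(a,b)$ the weight $|x_aM_{ab}y_b|$. Since $\|x\|_1\|y\|_1\le s$, the positions with $|M_{ab}|<t_0$ have total weight at most $\tau/8$. Those with $|M_{ab}|\ge t_h$ have total weight at most

$$\frac1{t_h}\sum_{a,b}\frac{x_a^2+y_b^2}{2}M_{ab}^2\le\frac\nu{t_h}=\frac\tau8.$$

Every other position has a *level* $l\in\{0,\dots,h-1\}$, defined by $t_l\le|M_{ab}|<t_{l+1}$.

Choose a row $i$ with probability $|x_i|/\|x\|_1$. Independently choose a column $j$ with probability $|y_j|/\|y\|_1$. Set

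$$\pi_l(a)=\Pr\{|M_{aj}|\ge t_l\},\qquad \pi'_l(b)=\Pr\{|M_{ib}|\ge t_l\},\qquad q_l=\frac{\tau}{8hs\,t_{l+1}},$$

and let $U_l=\{a:\pi_l(a)\ge q_l\}$ and $V_l=\{b:\pi'_l(b)\ge q_l\}$. The positions of level $l$ with $a\notin U_l$ have total weight at most

$$\sum_{a\notin U_l}|x_a|\,\|y\|_1\,\pi_l(a)\,t_{l+1}\le sq_lt_{l+1}=\frac\tau{8h}.$$

The same bound holds for those with $b\notin V_l$. Therefore the positions outside $\Omega=\bigcup_lU_l\times V_l$ have total weight at most $\tau/2$, and

$$\sum_{(a,b)\in\Omega}x_aM_{ab}y_b\ge\tau/2.$$

Contributions of different levels may cancel within one rectangle $U_l\times V_l$, so we pass to intersections. By inclusion–exclusion, the indicator of $\Omega$ is a sum, with signs, of fewer than $2^h$ indicators of intersections of these rectangles. Each intersection is again a rectangle. Hence there are $l$, $U\subseteq U_l$ and $V\subseteq V_l$ with

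$$|x_U^TMy_V|\ge\tau/2^{h+1},$$

where $x_U$ and $y_V$ are the restrictions of $x$ and $y$ to $U$ and $V$.

Take $t=t_l$, and let $I$ and $J$ be the resulting random sets. Define

$$x'_a=\frac{x_a}{\pi_l(a)}\quad(a\in U\cap I),\qquad y'_b=\frac{y_b}{\pi'_l(b)}\quad(b\in V\cap J),$$

with all other entries zero. The vectors $x'$ and $y'$ are independent and have means $x_U$ and $y_V$. Moreover,

$$\mathbb E\|x'\|^2=\sum_{a\in U}\frac{x_a^2}{\pi_l(a)}\le\frac1{q_l},$$

and likewise for $y'$. Let $\sigma$ be the largest value of $\|M[I,J]\|_2$ over all $i,j$. Then

$$\frac{\tau}{2^{h+1}}\le|\mathbb E\,x'^TMy'|\le\sigma\,\mathbb E\|x'\|\,\mathbb E\|y'\|\le\frac\sigma{q_l}.$$

Thus $\sigma\ge\tau^2/(\psi st)$. Both assertions follow from $|I|,|J|\le\nu/t^2$ and $t\le8\nu/\tau$. □

The next lemma treats light rows when the columns may be heavy. It analyzes the thresholding step of [1] against all terms of the competitor together. Stability then yields a gain of order $1/k$.

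**Lemma 3.2.** *Suppose that every row of $M$ has squared norm at most $\nu$. Let $B=XDY^T$ have at most $k$ terms, with $\operatorname{nnz}(x_l)\le s$, $\|XDX^T\|_F\le1$ and $\langle M,B\rangle\ge\eta>0$. Let $Z$ be the union of the supports of the $x_l$, and let $\phi\ge\|M[Z,:]\|_F^2$. Then for some $i$ and $t>0$, the set $I=\{a:|(MM^T)_{ai}|\ge t\}$ and $g=\|M[I,:]\|_2^2$ satisfy*

$$\frac1g\le\frac{4k\phi}{\eta^4},\qquad\frac{|I|}g\le\frac{4k^2s^2\nu}{\eta^4}.$$

*Proof.* Put $G=MM^T$ and $P=XDX^T$. By (2.1), $\operatorname{tr}D\le\sqrt k$. The Cauchy–Schwarz inequality gives

$$\eta^2\le\Big(\sum_ld_l\Big)\Big(\sum_ld_l\|M^Tx_l\|^2\Big)\le\sqrt k\,\langle G,P\rangle.$$

Also $\sum_{a,i}|P_{ai}|\le\sum_ld_l\|x_l\|_1^2\le s\sqrt k$.

Let $t=\eta^2/(2ks)$. Form $\tilde G$ by keeping the entries $G_{ai}$ with $i\in Z$ and $|G_{ai}|\ge t$. The columns of $P$ outside $Z$ vanish, so

$$\|\tilde G\|_F\ge\langle\tilde G,P\rangle\ge\frac{\eta^2}{\sqrt k}-ts\sqrt k=\frac{\eta^2}{2\sqrt k}.$$

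Write $m_i=M^Te_i$. As $\sum_{i\in Z}\|m_i\|^2\le\phi$, some $i\in Z$ with $m_i\ne0$ satisfies

$$\|\tilde Ge_i\|^2/\|m_i\|^2\ge\eta^4/(4k\phi).$$

The left side equals $\|M[I,:]m_i\|^2/\|m_i\|^2$, so it is at most $g$. It is also at least $|I|t^2/\nu$. □

Together, these estimates show that a residual correlated with a sparse factorization has a good candidate.

**Lemma 3.3.** *Let $\|R\|_F\le1$ and $0<\eta\le1$. Let $B=XDY^T$ have at most $k$ terms, with at most $s$ nonzeros in every vector, and suppose that $\langle R,B\rangle\ge\eta$. Put $\psi=\psi(5184k/\eta^2)$.*

*(a) If $\|XDX^T\|_F\le1$ and $\|YDY^T\|_F\le1$, then some candidate satisfies*

$$\frac{|I|+|J|}g\le\frac{C\psi^2k^{3/2}s}{\eta^4},\qquad\frac1g\le\frac{C\psi^2k^2}{\eta^6}.$$

*(b) If only $\|D\|_F\le1$, then some candidate satisfies $(|I|+|J|)/g\le C\psi^2k^{5/3}s/\eta^4$.*

*Proof.* (a) Take $\nu=\nu'=1/(s\sqrt k)$, so that $|H|,|H'|\le s\sqrt k$. Write $R$ as the sum of its four parts supported on $H\times H'$, $L\times H'$, $H\times L'$ and $L\times L'$. One part $M$ has $\langle M,B\rangle\ge\eta/4$. Since $\operatorname{tr}D\le\sqrt k$, some term then satisfies

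$$x_l^TMy_l\ge\tau=\eta/(4\sqrt k).$$

If the part is $H\times H'$, the heavy block has gain at least $\tau^2$. If it is $L\times H'$, apply Lemma 3.2 with $\phi=1$ to obtain a Gram block. If it is $H\times L'$, do the same with the transposes. In these three cases,

$$\frac{|I|+|J|}g\le\frac{Ck^{3/2}s}{\eta^4},\qquad\frac1g\le\frac{Ck}{\eta^4}. \tag{3.1}$$

If the part is $L\times L'$, Theorem 3.1 supplies a cross block. Substituting $\nu$ and $\tau$ in its bounds proves (a).

(b) Put $\nu_1=1/(sk^{2/3})$ and $\nu_2=1/(sk^{1/3})$. Call a row or column *low* if its squared norm is at most $\nu_1$, *high* if it exceeds $\nu_2$, and *middle* otherwise.

Some term has $x_l^TRy_l\ge\eta/\sqrt k$. Split both vectors by class, choose the best of the nine pairs, and normalize. This gives $s$-sparse unit vectors $x,y$, each supported in one class, with $x^TRy\ge\tau=\eta/(9\sqrt k)$.

If neither class is low, use the heavy block with $\nu=\nu'=\nu_1$. Its cost is at most $2sk^{2/3}$ and its gain is at least $\tau^2$.

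If neither class is high, take $\nu=\nu'=\nu_2$ and apply Theorem 3.1 to $R[L,L']$. The ratio of cost to gain is at most $2\psi^2sk^{-1/3}/\tau^4$.

Otherwise, up to transposition, $x$ is low and $y$ is high. Take $\nu=\nu_1$ and $\nu'=\nu_2$. Apply Lemma 3.2 to $R[L,H']$ and the single term $xy^T$, with $\phi=s\nu_1=k^{-2/3}$. It gives

$$1/g\le Ck^{4/3}/\eta^4,\qquad |I|/g\le Csk^{4/3}/\eta^4.$$

Since $|H'|\le sk^{1/3}$, the bound in (b) holds in this case too. □

One more step is needed, because a budget on the total size allows terms of very different sparsity.

**Lemma 3.4.** *Let $B$ have width at most $k$ and size at most $S$, and let $\langle R,B\rangle\ge\eta>0$. For some integer $u\ge0$, put*

$$k'=2^{-u}k,\qquad s'=2S/k',\qquad\eta'=\eta/(2(u+1)^2).$$

*Then $k'\ge1$, and a sum $B'$ of at most $k'$ terms of $B$, all with $s'$-sparse vectors, satisfies $\langle R,B'\rangle\ge\eta'$.*

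*Proof.* Let $s_l=\operatorname{nnz}(x_l)+\operatorname{nnz}(y_l)$. Put term $l$ in class $0$ if $s_l\le2S/k$, and in class $u\ge1$ if $2^uS/k<s_l\le2^{u+1}S/k$. Class $u$ has at most $2^{-u}k$ terms. Since $\sum_{u\ge0}1/(2(u+1)^2)<1$, some nonempty class has the stated inner product. □

Deleting terms does not increase $\|D\|_F$, $\|XDX^T\|_F$ or $\|YDY^T\|_F$. Also, for fixed $a,b>0$,

$$(k')^a/(\eta')^b\le C_{a,b}\,k^a/\eta^b, \tag{3.2}$$

because $2^{-au}(u+1)^{2b}$ is bounded. Thus Lemma 3.4 costs only a constant factor. We can now prove the main upper bound.

**Theorem 3.5.** *Let $\kappa\ge1$ and $0<\epsilon\le1$, and put $\Psi=\exp\big(C\sqrt{\log(2k\kappa/\epsilon)}\big)$. Let $B$ have width at most $k$ and size at most $S$. In each case below, Algorithm BD reaches (1.3), and the first iterate $\hat B_r$ that does so satisfies the stated bound.*

*(a) If $B$ is $\kappa$-stable, then*

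$$\operatorname{size}(\hat B_r)+\beta r\le\Psi\Big[(\kappa/\epsilon)^4k^{1/2}S+\beta(\kappa/\epsilon)^6k^2\Big].$$

*(b) If $B$ is weakly $\kappa$-stable and $\beta=0$, then*

$$\operatorname{size}(\hat B_r)\le\Psi(\kappa/\epsilon)^4k^{2/3}S.$$

*Proof.* Scale so that $\|A\|_F=1$. Every residual $R$ has norm at most one and, by Step 2.3, is orthogonal to $A-R$. As in [1], it follows that

$$\|R\|_F^2=\langle R,B\rangle+\langle R,A-B\rangle\le\langle R,B\rangle+\tfrac12\|R\|_F^2+\tfrac12\|A-B\|_F^2.$$

As long as (1.3) fails, we therefore have $\langle R,B/\kappa\rangle\ge\eta=\epsilon/(2\kappa)$.

Apply Lemma 3.4 to $B/\kappa$, and then Lemma 3.3 to the resulting partial sum. Let $T$ be the right side of the bound to be proved. By $k's'=2S$ and (3.2), some candidate has $|I|+|J|+\beta\le Tg$. The block selected in Step 2.1 satisfies the same inequality.

Each step lowers $\|R\|_F^2$ by at least its gain, so the gains sum to at most one. Hence the quantities $|I|+|J|+\beta$ sum to at most $T$ over all steps taken while (1.3) fails. Each is at least $2$, so there are finitely many such steps, and the bound follows. □

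**Remark.** With $\beta=0$ the algorithm has no parameters, and one run satisfies the theorem for all $k,S,\kappa,\epsilon$ at once. With $\beta=(\epsilon/\kappa)^2S/k^{3/2}$, part (a) gives

$$\operatorname{size}(\hat B_r)\le2\Psi(\kappa/\epsilon)^4k^{1/2}S,\qquad r\le2\Psi(\kappa/\epsilon)^6k^2.$$

The error decreases monotonically, so we may stop at the last iterate within these bounds without knowing $B$. This proves the first half of Theorem 1.1.

**Remark.** Exact singular triplets are unnecessary. It is enough to find, for each candidate, unit vectors with $(x^TRy)^2\ge g/2$, and to use $d=x^TRy>0$ and the gain $d^2$. This doubles the bounds. The number of arithmetic operations is polynomial in $m$, $n$, $k$ and $\kappa/\epsilon$.

## 4. Computational variations

Theorem 3.5 saves storage at the price of extra terms. We describe two settings in which the rank stays of order $k$. The factor $\Psi$ disappears in both.

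**Bounded overlap.** The *overlap* of (1.1) is the largest number of rectangles $\operatorname{supp}(x_l)\times\operatorname{supp}(y_l)$ that contain one position. Overlap one is the disjoint model of [14]. Rows and columns may still be shared by many terms.

**Theorem 4.1.** *In Theorem 3.5(a), suppose also that $B$ has overlap at most $\Delta$, and take $\beta=S/\sqrt k$. Then*

$$\operatorname{size}(\hat B_r)\le C\Delta^2(\kappa/\epsilon)^8\sqrt k\,S,\qquad r\le C\Delta^2(\kappa/\epsilon)^8k.$$

*Proof.* We redo the case $L\times L'$ of Lemma 3.3(a). Put $\eta_1=\eta/4$ and $K_l=M[\operatorname{supp}x_l,\operatorname{supp}y_l]$. Since $\|D\|_F\le1$, we have

$$\sum_l\|K_l\|_2^2\ge\eta_1^2,\qquad\sum_l\|K_l\|_F^2\le\Delta.$$

So some $K=K_l$, with leading singular triplet $\{u,\tau,v\}$, satisfies

$$\tau^2\ge\frac{\eta_1^2}2\Big(\frac1k+\frac{\|K\|_F^2}\Delta\Big). \tag{4.1}$$

Let $\tilde K$ keep the entries of $K$ of magnitude at least $t=\tau/(8s)$. Then $\|K-\tilde K\|_2\le\tau/8$, and so

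$$(\tilde Kv)^TK(\tilde K^Tu)\ge\big(1-\tfrac14-\tfrac1{64}\big)\tau^3\ge\tau^3/2.$$

Let $\sigma$ be the largest norm of a cross block at threshold $t$. The vectors $\tilde Ke_j$ and $\tilde K^Te_i$ are supported in the row set and the column set of one such block. Expanding in the entries of $u$ and $v$ therefore gives

$$\frac{\tau^3}2\le\sigma\Big(\sum_j|v_j|\,\|\tilde Ke_j\|\Big)\Big(\sum_i|u_i|\,\|\tilde K^Te_i\|\Big)\le\sigma\|K\|_F^2.$$

By (4.1), the gain $g=\sigma^2$ is at least $\eta_1^6/(32k\Delta^2)$. The cost is at most $2\nu/t^2\le256s\sqrt k/\eta_1^2$. Together with (3.1), all four cases now give

$$(|I|+|J|)/g\le C\Delta^2k^{3/2}s/\eta^8,\qquad1/g\le C\Delta^2k/\eta^6.$$

The proof of Theorem 3.5 then yields $\operatorname{size}(\hat B_r)+rS/\sqrt k\le C\Delta^2(\kappa/\epsilon)^8\sqrt k\,S$. □

**A small middle factor.** If a dense middle factor is allowed, as in [10], no extra rank is needed.

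**Theorem 4.2.** *Given $A,k,S,\kappa,\epsilon$, one can compute in polynomial time a matrix $\hat B=\hat XW\hat Y^T$ of rank at most $k$ that satisfies (1.3) for every $\kappa$-stable $B$ of width at most $k$ and size at most $S$. Each of $\hat X,\hat Y$ has at most $C(\kappa/\epsilon)^4k$ columns and at most $C(\kappa/\epsilon)^4\sqrt k\,S$ nonzeros.*

*Proof.* Let $\|A\|_F=1$. Write $\Pi_X$ and $\Pi_Y$ for the orthogonal projectors onto the ranges of $\hat X$ and $\hat Y$. Start with $\hat X$ empty, and let $R=A-\Pi_XA$.

As candidate row sets $I$, use all heavy sets $H$ and all sets obtained by thresholding a column of $R[L,:]R[L,:]^T$. The gain of $I$ is $g=\|R[I,:]\|_2^2$.

Suppose that $\langle R,B\rangle\ge\epsilon/4$ for some competitor $B$. Apply Lemma 3.4 to $B/\kappa$ and split the rows at $\nu=1/(s'\sqrt{k'})$. If the heavy rows carry half of the inner product, their gain is at least $(\eta')^2/(4k')$. Otherwise Lemma 3.2 applies to the light rows with $\phi=1$. In either case, (3.2) gives a candidate with

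$$|I|+S/\sqrt k\le Tg,\qquad T=C(\kappa/\epsilon)^4\sqrt k\,S. \tag{4.2}$$

While some candidate satisfies (4.2), append its leading left singular vector $x$ to $\hat X$ and update $R$. The new residual has squared norm at most

$$\|R-xx^TR\|_F^2=\|R\|_F^2-g.$$

Summing (4.2) shows that the process stops with at most $T$ nonzeros and at most $T\sqrt k/S$ columns. At that point $\langle A-\Pi_XA,B\rangle<\epsilon/4$ for every competitor.

Apply the same procedure to $(\Pi_XA)^T$ to obtain $\hat Y$. The matrix $\hat A=\Pi_XA\Pi_Y$ then satisfies $\langle A-\hat A,B\rangle<\epsilon/2$. Set $\hat B=\operatorname{best}_k(\hat A)$, which has the required form. Since $A-\hat A$ is orthogonal to both $\hat A$ and $\hat B$,

$$\begin{aligned}\|A-\hat B\|_F^2&=\|A-\hat A\|_F^2+\|\hat A-\hat B\|_F^2\\&\le\|A-\hat A\|_F^2+\|\hat A-B\|_F^2\\&=\|A-B\|_F^2+2\langle A-\hat A,B\rangle.\end{aligned}$$

This proves (1.3). □

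For fixed $\kappa/\epsilon$, the matrix $W$ has $O(k^2)$ entries. The total storage is therefore $O(\sqrt k\,S)$ whenever $S\ge k^{3/2}$.

## 5. A family of hard matrices

We now construct matrices that have accurate sparse factorizations but resist every efficient attempt to compress them in this form. Call two sequences of distributions *indistinguishable* if, for every randomized polynomial-time test, the difference between its acceptance probabilities tends to zero. We use the planted clique conjecture [5] in the following form; see [3] for relations among its formulations.

**Planted clique conjecture.** Fix $0<\gamma<1/2$ and let $q=n^{-1/2-\gamma}$. The random graph $G(2n,1/2)$ is indistinguishable from the same graph with an added clique that contains each vertex independently with probability $q$.

Taking an off-diagonal block of the adjacency matrix gives the consequence we need. An $n\times n$ matrix of fair bits is indistinguishable from one whose entries on $U\times V$ have been set to one. Here $U$ and $V$ contain each index independently with probability $q$.

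Fix $\gamma$ and a constant $\lambda\ge1$. Put $p=q/(2-q)$ and $k=\lceil\lambda/p^2\rceil$. Let $u_l,v_l\in\{0,\pm1\}^n$ have independent symmetric entries, each nonzero with probability $p$. Let $E$ have independent integer entries with law $Q(w)=2^{-|w|}/3$, which has variance $4$. The test matrix is

$$A=B+E,\qquad B=\sum_{l=1}^ku_lv_l^T. \tag{5.1}$$

All distributions below can be sampled in polynomial time with exponentially small error, which we ignore.

The idea is to compare, at a single entry, the effect of one term of $B$ with the effect of noise.

**Lemma 5.1.** *Assume the planted clique conjecture. Let $(i,j)$ be a uniformly random position. Draw $(u,v)$ as $(u_1,v_1)$ conditioned on $u_iv_j\ne0$, and put $\xi=u_iv_j$. Then*

$$(i,j,\xi,\,E+uv^T)\qquad\text{and}\qquad(i,j,\xi,\,E+\xi e_ie_j^T)$$

*are indistinguishable.*

*Proof.* Given a bit matrix $Z$, choose $(i,j)$ and form $Z'$ as follows. Set $Z'_{ij}=1$. Fill the rest of row $i$ and column $j$ with independent bits of mean $(1+p)/2$. For $a\ne i$ and $b\ne j$, set $Z'_{ab}=Z_{ab}$ if $Z'_{aj}=Z'_{ib}=1$, and use a fresh fair bit otherwise.

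Suppose that $Z$ is planted on $U\times V$. Put

$$U'=\{i\}\cup\{a\in U:Z'_{aj}=1\},\qquad V'=\{j\}\cup\{b\in V:Z'_{ib}=1\}.$$

Each $a\ne i$ lies in $U'$ independently with probability $q(1+p)/2=p$. Moreover,

$$\Pr\{Z'_{aj}=1\mid a\notin U'\}=\frac{(1+p)/2-p}{1-p}=\frac12.$$

The same holds for columns. A copied entry outside $U'\times V'$ also lies outside $U\times V$. Thus, given $U'$ and $V'$, the matrix $Z'$ equals one on $U'\times V'$ and has independent fair bits elsewhere.

Suppose instead that $Z$ is not planted. Compare $Z'$ with a matrix whose $(i,j)$ entry is one and whose other entries are fair. The $\chi^2$ divergence is $(1+p^2)^{2n-2}-1=o(1)$. Hence the total variation distance is $o(1)$.

We now convert bits to noise by an entrywise transformation of the kind used in [2, 7]. Put $Q_1(w)=Q(w-1)$ and $Q_0=2Q-Q_1$. Both are probability laws, since $Q_1\le2Q$. Draw $W_{ab}$ from $Q_1$ if $Z'_{ab}=1$ and from $Q_0$ otherwise. A fair bit then produces the law $Q$, and a forced one produces its shift by one.

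Finally, choose independent uniform signs $\alpha_a,\alpha'_b$. Output $i$, $j$, $\xi=\alpha_i\alpha'_j$ and the matrix $(\alpha_a\alpha'_bW_{ab})$. Since $Q$ is symmetric, a planted input gives the first distribution in the statement. An unplanted input gives the second, up to total variation $o(1)$. □

**Lemma 5.2.** *Assume the planted clique conjecture. Let $\mathcal F\subseteq\{0,\pm1\}^{n\times n}$ satisfy $\log|\mathcal F|=o(n^2)$. Every randomized polynomial-time map $F$ from integer matrices into $\mathcal F$ satisfies $\mathbb E\langle F(A),A\rangle=o(n^2)$.*

*Proof.* Let $Z$ be either $E$ or its entrywise sign matrix. There is a constant $c$ such that $\mathbb Ee^{tZ_{ab}}\le e^{ct^2}$ for $|t|\le1/2$. Bounding a maximum of exponentials by their sum gives, for $0<t\le1/2$,

$$\mathbb E\max_{F'\in\mathcal F}|\langle F',Z\rangle|\le\frac{\log(2|\mathcal F|)}t+ctn^2. \tag{5.2}$$

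Letting $t$ tend slowly to zero makes this $o(n^2)$. In particular, $\mathbb E\langle F(A),E\rangle=o(n^2)$.

Let $B'$ be an independent sum of $k-1$ terms as in (5.1). By symmetry among the terms,

$$\mathbb E\langle F(A),B\rangle=kp^2n^2\;\mathbb E\big[\xi F_{ij}(B'+E+uv^T)\big],$$

with $i,j,\xi,u,v$ as in Lemma 5.1. A test can sample $B'$, evaluate $F$, and accept with probability $(1+\xi F_{ij})/2$. The last expectation therefore differs by $o(1)$ from

$$\mathbb E\big[\xi F_{ij}(B'+E+\xi e_ie_j^T)\big]. \tag{5.3}$$

If $w$ has law $Q$ and $f$ is bounded, then

$$\mathbb E[\xi f(w+\xi)]=\sum_wf(w)\frac{Q(w-1)-Q(w+1)}2=\tfrac34\,\mathbb E[f(w)\operatorname{sgn}w].$$

Apply this identity to $w=E_{ij}$, holding the other entries and the random choices of $F$ fixed. It shows that (5.3) equals

$$\frac3{4n^2}\,\mathbb E\langle F(B'+E),\operatorname{sgn}E\rangle,$$

which is $o(1)$ by (5.2). Since $kp^2=\lambda+o(1)$, the lemma follows. □

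To handle factors with arbitrarily large entries, we use the standard bound on sign patterns [8, Theorem 6.2.1]. A list of $M$ real polynomials of degree at most $d$ in $\ell$ variables, where $M\ge\ell\ge2$, takes at most $(50dM/\ell)^\ell$ sign patterns in $\{0,\pm1\}^M$.

**Theorem 5.3.** *Let $A$ and $B$ be given by (5.1).*

*(a) With probability $1-o(1)$, the factorization of $B$ has width $k=\Theta(n^{1+2\gamma})$, size at most $S=3knp=\Theta(n^{3/2+\gamma})$ and overlap at most $\log n$. It is weakly $1$-stable and $n^{2\gamma}$-stable, and*

$$\|A-B\|_F^2\le(5/\lambda)\|A\|_F^2.$$

*(b) Assume the planted clique conjecture, and fix $\rho>0$ and a function $N=o(n^2/\log n)$. For every randomized polynomial-time algorithm, the probability is $o(1)$ that it returns rational matrices $X,W,Y$ with*

$$\operatorname{nnz}(X)+\operatorname{nnz}(W)+\operatorname{nnz}(Y)\le N,\qquad\|A-XWY^T\|_F^2\le(1-\rho)\|A\|_F^2.$$

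*Proof.* (a) The entries of $A$ have variance $\lambda+4+o(1)$ and bounded fourth moment. Two entries that share neither a row nor a column are independent. By Chebyshev's inequality, with probability $1-o(1)$,

$$\|A\|_F^2=(\lambda+4+o(1))n^2,\qquad\|E\|_F^2=(4+o(1))n^2.$$

Chernoff bounds show that all $u_l,v_l$ have $(1+o(1))np$ nonzeros and that the overlap is at most $\log n$. In the form (1.1) we have $d_l=\|u_l\|\|v_l\|$. Hence $\|D\|_F^2=(\lambda+o(1))n^2\le\|A\|_F^2$.

For stability, put $P=\sum_lu_lu_l^T$. Then $0\preceq XDX^T\preceq2P$, and

$$\mathbb E\|P\|_F^2\le n^2kp^2+n(kp+k^2p^2)=O(n^{2+2\gamma}).$$

Markov's inequality gives the first bound in (1.2) with $\kappa=n^{2\gamma}$. The second follows in the same way.

(b) Let $\hat A=XWY^T$ be the output, replaced by zero if it exceeds the storage bound. For $t\ge0$, let $F_t$ have entry $\operatorname{sgn}\hat A_{ab}$ where $|\hat A_{ab}|>t$, and zero elsewhere. At most $n^2+1$ distinct matrices arise, and one of them is zero. Let $F(A)$ be one that maximizes $\langle F_t,A\rangle$, and put

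$$\mu=\langle F(A),A\rangle/n^2\ge0.$$

We count the possible values of $F$. After deleting zero columns and padding, we may assume that $X$ and $Y$ have $N$ columns each. The nonzeros of the three factors are then covered by one of at most $(2nN+N^2)^N$ choices of $N$ positions. For each choice, $F_t$ is determined by the signs of the $2n^2$ polynomials $\hat A_{ab}\pm t$. These have degree at most three in $N+1$ variables.

So $F$ takes its values in a family whose cardinality has logarithm $O(N\log n)=o(n^2)$. By Lemma 5.2, $\mathbb E\mu=o(1)$.

Now suppose that the algorithm succeeds, that $\|A\|_F\ge n$, and that $\sum_{a,b}A_{ab}^4\le c^4n^2$ for a constant $c$. Success implies

$$2\langle A,\hat A\rangle\ge\rho\|A\|_F^2+\|\hat A\|_F^2\ge2\sqrt\rho\,\|A\|_F\|\hat A\|_F.$$

Rescale $\hat A$ so that $\|\hat A\|_F=n$. This does not change the collection of matrices $F_t$. Now $F_t$ has at most $n^2/t^2$ nonzeros, and Hölder's inequality gives $\langle A,F_t\rangle\le cn^2t^{-3/2}$. Since $\hat A=\int_0^\infty F_t\,dt$, we obtain for every $T>0$

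$$\sqrt\rho\le\frac1{n^2}\int_0^\infty\langle A,F_t\rangle\,dt\le\mu T+\frac{2c}{\sqrt T}.$$

The choice $T=16c^2/\rho$ gives $\mu\ge\rho^{3/2}/(32c^2)$. This event has probability $o(1)$. By Markov's inequality, the success probability is therefore at most $o(1)+O(c^{-4})$. Since $c$ is arbitrary, (b) follows. □

**Corollary 5.4.** *Assume the planted clique conjecture, and fix $\delta>0$, $c>0$ and $0<\epsilon<1$. No randomized polynomial-time algorithm, given $A,k,S,\kappa,\Delta$, can with probability at least $1/2$ satisfy (1.3) against all $\kappa$-stable factorizations of width at most $k$, size at most $S$ and overlap at most $\Delta$, while storing only*

$$c(\kappa\Delta)^ck^{1/2-\delta}S$$

*nonzeros in a product $XWY^T$. Against weakly $1$-stable factorizations, storage $ck^{1/2-\delta}S$ is likewise impossible.*

*Proof.* Choose $\lambda$ with $5/\lambda+\epsilon<1$, and choose $\gamma<\min\{1/2,\delta/(2c+2)\}$. On the matrices of Theorem 5.3(a), the permitted storage is

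$$O\big(n^{2-\delta+(2c+2)\gamma}\log^cn\big)=o(n^2/\log n).$$

Inequality (1.3) would then contradict Theorem 5.3(b) with $\rho=1-5/\lambda-\epsilon$. □

A diagonal middle factor has fewer nonzeros than the size of (1.1), so this completes the proof of Theorem 1.1. It also shows that the exponent in Theorem 4.1 is optimal in the same sense.

**Remark.** In (5.1) we have $k>n$, but for diagonal middle factors the lower bound persists when $k$ is far below the order of the matrix. Repeat each row and each column $w$ times, with $w$ polynomial in $n$. This preserves $k$, $\kappa$ and $\Delta$, and multiplies $S$ by $w$.

Suppose that the enlarged matrix has been approximated with size $wN$ and relative squared error $1-\rho$. Keep one random copy of each row and column. The result has expected size $N$ and expected relative squared error $1-\rho$. By Markov's inequality, with probability at least $\rho/4$ it has size at most $4N/\rho$ and relative squared error at most $1-\rho/2$. Theorem 5.3(b) now applies.

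## 6. Concluding remarks

We have compared a polynomial-time deflation algorithm directly with the best stable sparse factorization. At a fixed additive error, it loses a factor $k^{1/2+o(1)}$ in storage. Under the planted clique conjecture, no bound polynomial in the stability constant has a smaller exponent.

Four questions remain.

1. For weakly stable competitors, the exponent is at most $2/3$ and, under the conjecture, at least $1/2$. We have not determined it.
2. We do not know whether the width $k^{2+o(1)}$ in Theorem 3.5 can be reduced to nearly $k$ with a diagonal middle factor and unrestricted overlap.
3. Our upper bounds do not cover relative error or competitors with unbounded coefficients. There the factor $k$ of [14] is still the best we know.
4. The list of candidates is polynomial but long, and we report no numerical experiments. A practical version would have to sample from it.

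## References

[1] A. Bhaskara and W. M. Tai. Approximate guarantees for dictionary learning. *Proceedings of COLT*, 2019. arXiv:1905.12091.

[2] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *Proceedings of COLT*, 2018. arXiv:1806.07508.

[3] S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. *Proceedings of STOC*, 2024.

[4] G. Iakovidis and A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.

[5] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures and Algorithms*, 3:347–359, 1992.

[6] T. Kolda and D. O'Leary. A semidiscrete matrix decomposition for latent semantic indexing in information retrieval. *ACM Transactions on Information Systems*, 16:322–346, 1998.

[7] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43:1089–1116, 2015.

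[8] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[9] G. Petrova. Rescaled pure greedy algorithm for Hilbert and Banach spaces. *Applied and Computational Harmonic Analysis*, 41:852–866, 2016.

[10] G. W. Stewart. Four algorithms for the efficient computation of truncated pivoted QR approximations to a sparse matrix. *Numerische Mathematik*, 83:313–323, 1999.

[11] M. Tefagh, G. Jhanwar and M. Zarepisheh. Sparse plus low-rank matrix embedding with applications in cancer radiotherapy optimization. arXiv:2609.05695, 2026.

[12] A. M. Tillmann. On the computational intractability of exact and approximate dictionary learning. *IEEE Signal Processing Letters*, 22:45–49, 2015.

[13] A. Vialle, S. Gerasimov, A. Einizade, A. Ortega, F. D. Malliaros and J. H. Giraldo. A sparse low-rank biclique decomposition for graphs. arXiv:2611.25826, 2026.

[14] D. P. Woodruff and T. Yasuda. Improved algorithms for low rank approximation from sparsity. *Proceedings of SODA*, 2022. arXiv:2111.00668.

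[15] Z. Zhang, H. Zha and H. Simon. Low-rank approximations with sparse factors I: Basic algorithms and error analysis. Report LBNL-44003, 1999; *SIAM Journal on Matrix Analysis and Applications*, 23:706–727, 2002.
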